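\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\newtheorem{theorem}{Theorem}
\newdefinition{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{From Physical Dependence to $\beta$-Mixing: A Counterexample and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heinrichs (2026) states that $\beta(k)\le C\sqrt{D\Theta_k}$ for triangular arrays with regular conditional densities, where $\Theta_k$ is the tail sum of the physical dependence measure. This statement is false: a stationary time series is constructed that meets all of its assumptions and is not even strongly mixing. Under the same assumptions, a short argument shows that $\beta(k)$ is bounded by an explicit multiple of $\sum_{h\ge k}\sqrt{\Theta_h}$. The square root in this bound cannot be replaced by any higher power.
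\end{abstract}

\end{frontmatter}

%% ====================
\section{Introduction} \label{sec:intro}
%% ====================

Limit theorems for time series are commonly formulated either under mixing conditions \citep{doukhan1994,bradley2007} or in terms of the physical dependence measure of \cite{wu2005}. A bound on the mixing coefficients by the physical dependence measure makes the first group of results available in the second setting. No such bound holds without some smoothness, as the autoregressive example of \cite{andrews1984} shows.

For linear processes with regular innovation densities, mixing rates go back to \cite{gorodetskii1978} and \cite{pham1985}, and \cite{fryzlewicz2011} derived rates from conditional densities for ARCH models. The closest work to ours is \cite{heinrichs2026}, who considers general non-linear filters. Theorem 1 of that paper asserts that
\begin{equation}\label{eq:claim}
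	\beta(k)\le C\sqrt{D\Theta_k}, \qquad k\in\N,
\end{equation}
where $\Theta_k$ is the tail sum of the physical dependence measure, $D$ measures the regularity of the densities, and $C$ is an absolute constant.

\emph{The bound \eqref{eq:claim} is false under the stated assumptions, so we cannot give a simpler proof of it.} It fails even if $C$ may depend on the time series, and so does its consequence that the assumptions imply strong mixing. In the following, we give a counterexample and prove a corrected bound under the original assumptions. The two results identify the polynomial decay of $\Theta_k$ that is needed for mixing.

Our proof adds uniform noise to the future observations and applies the triangle inequality for the total variation distance. It needs no Wasserstein distance, no duality and no smooth mollifiers. The plan of coupling the future and then smoothing it is that of \cite{heinrichs2026}. The coupling itself is standard \citep{wu2005,dedecker2005}, as is the use of smoothing to pass from a coupling to total variation \citep{bally2014,polyanskiy2016,chae2020}. What we add is a separate noise level for every lag, and the observation that one-step conditional densities control the cost of this noise uniformly over all lags.

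%% ====================
\section{Main Results} \label{sec:main}
%% ====================

We work in the setting of \cite{heinrichs2026}. Let $(\eps_i)_{i\in\Z}$ and $(\eps_i^*)_{i\in\Z}$ be two independent i.i.d.\ sequences with the same law. Write $\Fc_i=(\dots,\eps_{i-1},\eps_i)$, and let $\Fc_i^*$ be the same sequence with $\eps_0^*$ in place of $\eps_0$. An array is \textit{locally stationary} if $X_{i,n}=G(i/n,\Fc_i)$, for $1\le i\le n$, with a measurable filter $G$ that is continuous in its first argument. If $\sup_t\ex|G(t,\Fc_0)|<\infty$, the \textit{physical dependence measure} of order $1$ and its tail sums are
\begin{equation*}
	\delta_1(G,h)=\sup_{t\in[0,1]}\ex\big|G(t,\Fc_h)-G(t,\Fc_h^*)\big|,
	\qquad
	\Theta_k=\sum_{h=k}^\infty\delta_1(G,h).
\end{equation*}

For random vectors $V$ and $V'$, let $\dtv(V,V')=\sup_A|\pr(V\in A)-\pr(V'\in A)|$, which is half the $L^1$-distance of their densities if these exist. The mixing coefficients of two random vectors $Y$ and $Z$ are
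\begin{align*}
	\alpha(Y,Z)&=\sup\big\{|\pr(A\cap A')-\pr(A)\pr(A')| : A\in\sigma(Y),\,A'\in\sigma(Z)\big\},\\
	\beta(Y,Z)&=\dtv\big((Y,Z),(Y,\tilde Z)\big),
\end{align*}
where $\tilde Z$ is any copy of $Z$ that is independent of $Y$. We obtain $\alpha(k)$ and $\beta(k)$ by setting $Y=(X_{1,n},\dots,X_{j,n})$ and $Z=(X_{j+k,n},\dots,X_{n,n})$, and taking the supremum over $n$ and $1\le j\le n-k$. The array is \textit{strongly mixing} if $\alpha(k)\to0$, and \textit{$\beta$-mixing} if $\beta(k)\to0$. Recall that $\alpha(k)\le\frac14$ and $2\alpha(k)\le\beta(k)$.

As in the example of \cite{andrews1984}, the following time series stores information about its past in the low-order digits of its values. It does so rarely enough that its densities remain regular.

\begin{example}\label{ex:counter}
	Let $\psi$ be a $C^\infty$ probability density with compact support in $(0,1)$, and let $M_r=\lceil 2^r/r^2\rceil$ for $r\in\N$. Let $\eps_i=(R_i,K_i,B_i,W_i)$ be i.i.d., where $(R_i,K_i)$, $B_i$ and $W_i$ are independent and
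	\begin{itemize}
		\item $\pr(R_i=r)=2^{-r}$ for $r\in\N$,
		\item given $R_i=r$, the variable $K_i$ is uniform on $\{0,\dots,M_r-1\}$,
		\item $B_i$ is uniform on $\{0,1\}$, and $W_i$ has density $\psi$.
	\end{itemize}
	We call $R_i$ the type of the index $i$. Let $\tau_i=\max\{l<i:R_l=R_i\}$ be the previous index of the same type, which exists almost surely, and put $B_i'=B_{\tau_i}$. Define
	\begin{equation*}
		X_{i,n}=X_i=(2B_i-1)\Big(R_i+\frac{2K_i+B_i'+W_i}{2M_{R_i}}\Big).
	\end{equation*}
\end{example}

If real-valued innovations are preferred, $\eps_i$ can be encoded as a single real number by a Borel isomorphism. Next, we restate the two assumptions of \cite{heinrichs2026}.

\begin{assumption}\label{assump:dep}
	The array $X$ is centered and locally stationary, and $\Theta_1<\infty$.
\end{assumption}

\begin{assumption}\label{assump:density}
	There are weights $w_m>0$ with $\sum_{m=1}^\infty w_m\le1$ and constants $D_1,D_2$ such that the following holds whenever $j,k\ge1$ and $j+k\le n$.
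	\begin{enumerate}
		\item The vector $(X_{j+k,n},\dots,X_{n,n})$ has a Lebesgue density $p_{j+k,n}$ with
		\[ \sum_{m=1}^{n-j-k+1}w_m\|\partial_m p_{j+k,n}\|_1\le D_1. \]
		\item Given $(X_{1,n},\dots,X_{j,n})$, it has a Lebesgue density $q_{j,k,n}$ with
		\[ \sum_{m=1}^{n-j-k+1}w_m\|\partial_m q_{j,k,n}\|_1\le D_2 \quad\text{almost surely.} \]
	\end{enumerate}
\end{assumption}

Derivatives are understood in the weak sense, and the constant in \eqref{eq:claim} is $D=\max\{D_1,D_2\}$.

\begin{theorem}\label{thm:main}
	Under Assumption \ref{assump:dep} and part 2 of Assumption \ref{assump:density}, we have, for every $k\in\N$,
	\begin{equation}\label{eq:main}
		\beta(k)\le\sqrt{\frac{D_2}{w_1}}\;\sum_{m=1}^\infty\sqrt{\Theta_{k+m-1}}
	\end{equation}
	and
	\begin{equation}\label{eq:weighted}
		\beta(k)\le\bigg(D_2\sum_{m=1}^\infty\frac{\Theta_{k+m-1}}{w_m}\bigg)^{1/2}.
	\end{equation}
	If the future is restricted to the $\nu$ observations $X_{j+k,n},\dots,X_{j+k+\nu-1,n}$, both bounds hold with the sums restricted to $m\le\nu$.
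\end{theorem}

\begin{theorem}\label{thm:counter}
	The time series of Example \ref{ex:counter} is strictly stationary and centered, and all of its moments are finite. Moreover:
	\begin{enumerate}
		\item[(i)] Assumption \ref{assump:dep} holds, and $\Theta_k=O(k^{-2}\log^2k)$.
		\item[(ii)] Assumption \ref{assump:density} holds for every admissible choice of weights, with $C^\infty$ densities and $D_1=D_2=6\|\psi'\|_1$.
		\item[(iii)] $\alpha(k)=\frac14$, and hence $\beta(k)\ge\frac12$, for every $k\in\N$.
	\end{enumerate}
	In particular, \eqref{eq:claim} does not hold for this time series with any finite $C$.
\end{theorem}

By \eqref{eq:main}, the array is $\beta$-mixing as soon as $\sum_h\sqrt{\Theta_h}<\infty$. The square root cannot be replaced by a higher power, because Example \ref{ex:counter} satisfies $\sum_h\Theta_h^s<\infty$ for every $s>\frac12$. In terms of rates, $\Theta_k=O(k^{-\gamma})$ gives $\beta(k)=O(k^{1-\gamma/2})$ if $\gamma>2$, and does not imply strong mixing for any $\gamma<2$. We do not settle the borderline case $\gamma=2$.

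\begin{remark}
	The error in \cite{heinrichs2026} lies in the proof of Proposition 2. The $m$th partial derivative of the mollifier is found there to have $L^1$-norm proportional to $1/w_m$. This leads to the metric $\sum_m|y_m-z_m|/w_m$, but the proof continues with $\sum_m w_m|y_m-z_m|$. With the correct metric, the argument yields \eqref{eq:weighted}, up to a constant factor and with $D$ in place of $D_2$. Theorem \ref{thm:main} therefore contains the repaired statement. By the Cauchy--Schwarz inequality, the series in \eqref{eq:main} converges whenever the one in \eqref{eq:weighted} does.

	Requiring $\sum_m1/w_m\le1$ instead would turn \eqref{eq:weighted} into \eqref{eq:claim}, but then no array would satisfy the assumptions. Indeed, the density $f$ of $X_{i,n}$, for $i=j+k+m-1$, obeys $2\|f\|_\infty\le\|\partial_mp_{j+k,n}\|_1$ and $\ex|X_{i,n}|\ge1/(4\|f\|_\infty)$. Thus the norms $\|\partial_mp_{j+k,n}\|_1$ are bounded away from zero, and the weights must be summable.
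\end{remark}

\begin{remark}
	A bound of the form \eqref{eq:claim}, with a constant that is not absolute, survives in two common situations. If $\Theta_{h+1}\le\rho\Theta_h$ for all $h$ and some $\rho<1$, then \eqref{eq:main} gives $\beta(k)\le(1-\sqrt\rho)^{-1}\sqrt{D_2\Theta_k/w_1}$. If every row is a Markov chain of order $\nu$, then only the first $\nu$ future observations affect the $\beta$-mixing coefficient, so $\beta(k)\le\nu\sqrt{D_2\Theta_k/w_1}$.
\end{remark}

%% ====================
\section{Auxiliary Results} \label{sec:aux}
%% ====================

Besides the triangle inequality, we use two properties of $\dtv$ that are immediate from its definition. It does not increase when coordinates are deleted from both vectors, and it is at most the expected distance between the conditional laws given any random vector.

In this section and the next, the assumptions of Theorem \ref{thm:main} are in force. Fix $j,k,\nu\ge1$ and $n\ge j+k+\nu-1$, and let
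\begin{equation*}
	Y=(X_{1,n},\dots,X_{j,n}),\qquad Z=(X_{j+k,n},\dots,X_{j+k+\nu-1,n}).
\end{equation*}
We begin with the usual coupling.

\begin{proposition}[Coupling]\label{prop:coupling}
	There is a copy $\tilde Z$ of $Z$, independent of $Y$, such that $\ex|Z_m-\tilde Z_m|\le\Theta_{k+m-1}$ for $m=1,\dots,\nu$.
\end{proposition}

\begin{proof}
	Define $\tilde Z$ in the same way as $Z$, but with $\eps_l^*$ in place of $\eps_l$ for all $l\le j$. Then $\tilde Z$ has the law of $Z$ and is independent of $Y$.

	Fix $m$, put $h=k+m-1$, and let $\xi_\ell$ be the variable obtained from $Z_m$ by replacing only $\eps_{j-\ell+1},\dots,\eps_j$, so that $\xi_0=Z_m$. Passing from $\xi_\ell$ to $\xi_{\ell+1}$ resamples the single innovation at lag $h+\ell$. Hence $\ex|\xi_{\ell+1}-\xi_\ell|\le\delta_1(G,h+\ell)$, and $\ex|Z_m-\xi_\ell|\le\Theta_h$ for all $\ell$.

	The variables $\xi_\ell$ and $\tilde Z_m$ are the same function of two i.i.d.\ sequences that share their latest $h+\ell$ entries. They therefore have the same conditional expectation $\mu_\ell$ given these entries, and $\ex|\xi_\ell-\mu_\ell|=\ex|\tilde Z_m-\mu_\ell|$. The latter tends to zero by martingale convergence. Thus $\xi_\ell\to\tilde Z_m$ in $L^1$, and the bound follows.
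\end{proof}

The second proposition shows that a small shift of the future is hard to detect, even for an observer who knows the past.

\begin{proposition}[Cost of a shift]\label{prop:shift}
	Let $\lambda_m=\min\{\ex\|\partial_mq_{j,k,n}\|_1,\,D_2/w_1\}$. For every $u\in\R^\nu$,
	\begin{equation*}
		\dtv\big((Y,Z),(Y,Z+u)\big)\le\frac12\sum_{m=1}^\nu\lambda_m|u_m|.
	\end{equation*}
\end{proposition}

\begin{proof}
	Translating both vectors by the same constant does not change $\dtv$. By the triangle inequality, it thus suffices to treat $u=se_m$, where $e_m$ is the $m$th unit vector. For a density $f$ with $\partial_mf\in L^1$, the fundamental theorem of calculus gives
	\begin{equation}\label{eq:ftc}
		\|f(\cdot-se_m)-f\|_1\le|s|\,\|\partial_mf\|_1.
	\end{equation}
	Let $i=j+k+m-1$. The distance in question is at most the distance between the whole row and the row with $s$ added to $X_{i,n}$, and the same is true if we first delete $X_{j+1,n},\dots,X_{j+k-1,n}$ from both rows.

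	For the shortened rows, condition on $Y$ and apply \eqref{eq:ftc} to the $m$th variable of $q_{j,k,n}$. This gives the bound $\frac12|s|\,\ex\|\partial_mq_{j,k,n}\|_1$. For the whole rows, condition on $X_{1,n},\dots,X_{i-1,n}$ and apply \eqref{eq:ftc} to the first variable of $q_{i-1,1,n}$. This gives $\frac12|s|\,\ex\|\partial_1q_{i-1,1,n}\|_1\le\frac12|s|D_2/w_1$.
\end{proof}

%% ====================
\section{Proof of Theorem \ref{thm:main}} \label{sec:proof}
%% ====================

Take $\tilde Z$ from Proposition \ref{prop:coupling}. For $a_1,\dots,a_\nu>0$, let $U$ be uniform on the box $\prod_m[-a_m,a_m]$ and independent of $(Y,Z,\tilde Z)$. We bound $\beta(Y,Z)$ by the sum of the distances along the chain
\begin{equation*}
	(Y,Z)\;\longrightarrow\;(Y,Z+U)\;\longrightarrow\;(Y,\tilde Z+U)\;\longrightarrow\;(Y,\tilde Z).
\end{equation*}

For the first step, condition on $U$. By Proposition \ref{prop:shift} and $\ex|U_m|=a_m/2$, the distance is at most $\frac14\sum_m\lambda_ma_m$.

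The distance in the third step equals $\dtv(Z+U,Z)$, because $Y$ is independent of $(\tilde Z,U)$, which has the law of $(Z,U)$. It is therefore no larger than the first.

For the second step, condition on $(Y,Z,\tilde Z)$. Then $Z+U$ and $\tilde Z+U$ are uniform on two translates of the same box. The fraction of one translate that lies outside the other is at most $\sum_m|Z_m-\tilde Z_m|/(2a_m)$, which has expectation at most $\sum_m\Theta_{k+m-1}/(2a_m)$.

Adding the three bounds and taking the infimum over each $a_m$, we obtain
\begin{equation*}
	\beta(Y,Z)\le\inf_{a_1,\dots,a_\nu>0}\;\frac12\sum_{m=1}^\nu\Big(\lambda_ma_m+\frac{\Theta_{k+m-1}}{a_m}\Big)=\sum_{m=1}^\nu\sqrt{\lambda_m\Theta_{k+m-1}}.
\end{equation*}
Now $\lambda_m\le D_2/w_1$ gives the bound \eqref{eq:main} with $m\le\nu$. Likewise, $\sum_mw_m\lambda_m\le D_2$ and the Cauchy--Schwarz inequality give \eqref{eq:weighted} with $m\le\nu$. To finish, choose $\nu=n-j-k+1$ and take the supremum over $j$ and $n$. \qed

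%% ====================
\section{Proof of Theorem \ref{thm:counter}} \label{sec:counter}
%% ====================

We have $X_i=G(\Fc_i)$ for a measurable filter $G$ that does not depend on time, so the series is strictly stationary. Since $R_i<|X_i|<R_i+1$, all moments are finite. The sign $2B_i-1$ is independent of $|X_i|$, so $\ex X_i=0$.

Call $T_i=(R_i,K_i,B_i,B_i')$ the label of $i$. The label specifies an open interval of length $1/(2M_{R_i})$ that contains $X_i$, and $W_i$ specifies the position of $X_i$ in it. Different labels have disjoint intervals, so $T_i$ is a function of $X_i$. Moreover, every bounded set meets only finitely many of these intervals.

\medskip\noindent\textit{Proof of (i).}
Let $h\ge1$. Replacing $\eps_0$ by $\eps_0^*$ can affect $X_h$ only through $B_h'$, and thus by at most $1/(2M_{R_h})$. If $R_h=r$, a change requires that none of $R_1,\dots,R_{h-1}$ equals $r$ and that $r\in\{R_0,R_0^*\}$. Therefore
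\begin{equation*}
	\delta_1(G,h)\le\sum_{r=1}^\infty2^{-r}\,(1-2^{-r})^{h-1}\,\frac{2\cdot2^{-r}}{2M_r}.
\end{equation*}
Summing over $h\ge k$ and using $M_r\ge2^r/r^2$ yields
\begin{equation*}
	\Theta_k\le\sum_{r=1}^\infty r^24^{-r}(1-2^{-r})^{k-1}\le2\sum_{r=1}^\infty r^24^{-r}\exp(-k2^{-r}).
\end{equation*}
In particular, $\Theta_1<\infty$. For $k\ge2$, put $\ell=\lfloor\log_2k\rfloor$ and $r=\ell+s$. Since $r\le\ell(1+|s|)$ and $k/2<2^\ell\le k$,
\begin{equation*}
	\Theta_k\le\frac{8\ell^2}{k^2}\sum_{s\in\Z}(1+|s|)^24^{-s}\exp(-2^{-s}),
\end{equation*}
and the last series converges.

\medskip\noindent\textit{Proof of (ii).}
Let $Y=(X_1,\dots,X_j)$. The variables $W_i$ with $i>j$ are independent of $Y$ and of all labels. Given $Y$ and all labels, the $X_i$ with $i>j$ are thus independent, and $X_i$ has a density $f_{T_i}$ that is a translated, rescaled and possibly reflected copy of $\psi$. It satisfies $\|f_{T_i}'\|_1=2M_{R_i}\|\psi'\|_1$. Consequently,
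\begin{equation*}
	q_{j,k,n}(x)=\sum_t\pr\big((T_{j+k},\dots,T_n)=t\,\big|\,Y\big)\prod_{m=1}^{n-j-k+1}f_{t_m}(x_m),
\end{equation*}
where $t$ runs over all vectors of labels. The sum is locally finite, so $q_{j,k,n}$ is $C^\infty$ and can be differentiated term by term. For $i=j+k+m-1$, the type $R_i$ is independent of $Y$, whence
\begin{equation*}
	\|\partial_mq_{j,k,n}\|_1\le2\|\psi'\|_1\,\ex[M_{R_i}\mid Y]\le2\|\psi'\|_1\sum_{r=1}^\infty(r^{-2}+2^{-r})\le6\|\psi'\|_1.
\end{equation*}
Without the conditioning on $Y$, the same computation applies to $p_{j+k,n}$. Since $\sum_mw_m\le1$, both parts of Assumption \ref{assump:density} follow.

\medskip\noindent\textit{Proof of (iii).}
Fix $k,r,N\in\N$, and consider the blocks $I=\{1,\dots,N\}$ and $I'=\{N+k,\dots,2N+k-1\}$. Let $A$ be the event that $I$ contains an index of type $r$ and that the last such index $i$ has $B_i=1$. Let $A'$ be the event that $I'$ contains an index of type $r$ and that the first such index $i'$ has $B_{i'}'=1$. As the labels are functions of the observations, $A\in\sigma(X_l:l\in I)$ and $A'\in\sigma(X_l:l\in I')$.

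If both blocks contain an index of type $r$ and none of the $k-1$ indices between them has this type, then $\tau_{i'}=i$. In that case $A$ occurs if and only if $A'$ does. With $\eta=(1-2^{-r})^N$, it follows that
\begin{equation*}
	\pr(A)=\frac{1-\eta}{2},\qquad\pr(A\triangle A')\le2\eta+(k-1)2^{-r}.
\end{equation*}
Since $\pr(A\cap A')=\pr(A)-\pr(A\setminus A')$ and $\pr(A')\le\pr(A)+\pr(A'\setminus A)$,
\begin{equation*}
	\alpha(k)\ge\pr(A)-\pr(A)^2-\pr(A\triangle A')\ge\frac{1-\eta^2}{4}-2\eta-(k-1)2^{-r}.
\end{equation*}
Letting first $N\to\infty$ and then $r\to\infty$ gives $\alpha(k)=\frac14$. By (i) and (ii), the right-hand side of \eqref{eq:claim} tends to zero, while its left-hand side is at least $\frac12$. \qed

\end{document}
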